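# Learning Acyclic CP-nets from Arbitrary Comparisons Is as Hard as Inverting One-Way Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koriche and Zanuttini proved that acyclic conditional preference networks (CP-nets) are learnable in polynomial time with equivalence and membership queries, provided that all examples are *swaps*, that is, pairs of outcomes differing in one attribute. For tree-structured networks they removed this proviso. We show that it cannot be removed for acyclic networks. If one-way functions secure against polynomial-size circuits exist, then no randomized polynomial-time algorithm identifies binary acyclic CP-nets from arbitrary comparisons. This holds even if the user answers every dominance query and the learner is given the whole target except for the body of one rule. The obstacle is the length $L$ of the longest improving sequence: up to polynomial factors, time $L$ is sufficient and time $L^{\Omega(1)}$ is necessary. We also answer the question of Koriche and Zanuttini on cyclic networks, by proving unconditionally that learning them from swaps takes exponential time. Thus neither of the two restrictions in their theorem can be dropped.

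*Key words:* preference elicitation, CP-net, exact learning, dominance query, one-way function

## 1. Introduction

A system that acts on behalf of a user must acquire her preferences over a space of outcomes that is far too large to list. CP-nets [4] describe such preferences by local rules, each giving the better value of one attribute in a context formed by other attributes. One outcome dominates another if it can be reached from it by a sequence of improvements licensed by the rules.

Koriche and Zanuttini [11] cast the elicitation of CP-nets in Angluin's model of exact learning [2]. The learner may ask whether one outcome dominates another. It may also propose a network, and then receives a comparison that the network gets wrong. Their main algorithm identifies any acyclic CP-net in polynomial time, as long as these counterexamples are swaps. But a user who corrects a ranking of flights or cars will seldom point to two items that differ in a single attribute. Koriche and Zanuttini therefore gave a second algorithm, which accepts arbitrary counterexamples but is limited to trees. Their results leave undecided whether one can have both general acyclic networks and arbitrary counterexamples.

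The hardness of dominance testing does not settle this question. The learner never has to evaluate its own hypothesis, and the user decides dominance in the target for free. In fact, by querying the user, the learner can follow an improving sequence behind any positive counterexample, one step at a time.

Our main result is that the answer is nevertheless negative, under the basic assumption of cryptography. A polynomial-time learner would yield small circuits inverting every efficiently computable function. We complement this with an algorithm whose cost is linear in the length of improving sequences, and with an unconditional lower bound for cyclic networks. The resulting picture is as follows.

| Target class | Swaps | Arbitrary pairs |
|---|---|---|
| Trees | polynomial [11] | polynomial [11] |
| Acyclic | polynomial [11] | **cryptographically hard** (Theorem 3) |
| All consistent | **exponential** (Theorem 4) | **cryptographically hard** (Theorem 3) |

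The difficulty of the proof lies in the strength of dominance queries. If a network checks solutions to a puzzle, then queries on partly written solutions can solve that puzzle bit by bit. Our construction allows this, but at a price. Puzzles are arranged in a tree, and a query gives help on a puzzle only if it exhibits solutions to four puzzles of the level below. To reach the top with few queries, the learner must solve some puzzle unaided. We enforce this in an acyclic network, for every pair of outcomes that the learner may submit.

Sections 2 and 3 fix the definitions, and Section 4 gives the algorithm. Section 5 constructs the hard networks and determines their dominance relation. The main lower bound is proved in Section 6, and the cyclic case is treated in Section 7. Earlier work is discussed in Section 8.

## 2. Conditional Preference Networks

We use the formalism of [11]. An *outcome* assigns a value in $\{0,1\}$ to each of $n$ variables. A *CP-net* $N$ is a digraph on some of these variables, with a table at each node $x$. For each assignment $t$ to the parents of $x$, the table has at most one *rule*, which has *body* $t$ and names a preferred value $e$ of $x$. We express such a rule by saying that $x$ *may be set to* $e$ when $t$ holds. Tables may be incomplete. The *size* of $N$ is its number of rules plus its number of edges.

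A *flip* changes one variable to its preferred value, according to a rule whose body holds. An *improving sequence* is a sequence of flips. We write $u\leadsto v$ if a possibly empty improving sequence leads from $u$ to $v$, and $v\succ u$ if a nonempty one does. The network is *consistent* if $\succ$ is irreflexive, and *acyclic* if its digraph is acyclic. Acyclic networks are consistent [4]. The *height* of a consistent network is the largest number of flips in an improving sequence.

**Lemma 1** ([11, Lemma 1]). In an acyclic CP-net, if $u$ and $v$ differ in exactly one variable, then $v\succ u$ if and only if a single flip leads from $u$ to $v$.

## 3. Exact Learning with Queries

The learner knows $n$ and has two ways to access the target relation $\succ$. A *membership query* asks whether $v\succ u$. An *equivalence query* submits a CP-net. The teacher either confirms that it represents $\succ$, or returns a pair on which the two relations differ. This counterexample is *positive* if it belongs to the target, and *negative* otherwise. In learning *over swaps*, both kinds of queries are confined to pairs differing in one variable. Unless this is stated, pairs are arbitrary.

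**Definition 1.** A randomized learner *identifies* a CP-net $N$ *within $T$ steps* if, against every truthful teacher for $N$, with probability at least $2/3$ it halts within $T$ steps and outputs a CP-net with the same relation as $N$.

Hypotheses may be cyclic even when the target is not, which only strengthens our lower bounds. We write $s$ for the least size of a representation of the target in the class being learned. Logarithms are in base 2.

**Lemma 2** ([11, Lemma 4 and Theorem 2]). Acyclic CP-nets are learnable over swaps in deterministic time polynomial in $n$ and $s$, with at most $s+1$ equivalence queries. Every hypothesis is acyclic and has size at most $s$.

## 4. Learning Acyclic CP-nets of Small Height

We begin with what dominance queries can achieve.

**Theorem 1.** There is a zero-error randomized algorithm that learns any acyclic CP-net of height $L$ from arbitrary comparisons in expected time $(L+1)\cdot\mathrm{poly}(n,s)$.

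*Proof.* Run the algorithm of Lemma 2. It suffices to convert each counterexample to a hypothesis $N'$ into a swap counterexample. One membership query gives its sign.

Suppose that it is positive, say $v\succ u$. Start from $o=u$. While $o\ne v$, use at most $2n$ queries to find a neighbor $o'\succ o$ such that $o'=v$ or $v\succ o'$, and move to $o'$. By Lemma 1, this produces an improving sequence of the target, of length at most $L$. Some step is not a flip of $N'$, and that step is a swap counterexample.

Suppose that it is negative. Then some rule of $N'$, with body $t$ on a variable $x$, licenses a flip that the target does not. Consider the assignments to those parents of $x$ in the minimal target that do not occur in $t$. At most $s$ of them make the flip legal, and at least one does not. So a uniformly random flip licensed by this rule is illegal with probability at least $1/(s+1)$. Querying random flips of random rules of $N'$ therefore finds a swap counterexample after at most $s(s+1)$ trials in expectation. □

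Between two flips of a variable, one of its parents must flip. Hence $L$ is at most the number of directed paths in the network, counting single nodes. Theorem 1 thus gives polynomial time for polytrees and for networks of constant depth.

## 5. Towers

We now construct the hard networks, which we call *towers*. This section is purely combinatorial.

### 5.1. Syntax of Towers

The first component is a *clock* on variables $a_1,b_1,\dots,a_D,b_D$. With the convention $b_0=1$, the preferred value of $a_i$ is the value of $b_{i-1}$. The preferred value of $b_i$ is 1 if $a_i=b_{i-1}$, and 0 otherwise. This network is acyclic. For a *time* $0\le\tau<2^D$, let $[\tau]$ be the state in which every $b_i$ is 1 and $a_1\cdots a_D$ spells $\tau$ in binary.

**Lemma 3.** For $\tau<2^D-1$, we have $[\tau]\leadsto[\tau+1]$.

*Proof.* Let $i$ be the last index with $a_i=0$. Lower $b_i,\dots,b_D$ in this order. Next, raise $a_i$ and lower $a_{i+1},\dots,a_D$. Finally, raise $b_D,\dots,b_i$ in this order. Each change is a flip. □

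A tower has four parameters:

- a depth $d\ge1$, for which we put $h=2d+4+\lceil\log(d+1)\rceil$;
- a power of two $m\ge h$;
- a CNF formula $\Phi$ on $m$ variables, with at most three literals per clause;
- a *key* $\kappa\in\{0,1\}^m$.

**Windows.** A *window* of *level* $j$ is a pair $w=(j,k)$ with $0\le j\le d$ and $0\le k<4^{d-j+2}$. Its *name* is the $h$-bit string spelling $j$ and then $k$, the latter on $2d+4$ bits. If $j\geq 1$, its *children* are the windows $(j-1,4k+\beta)$ for $0\le\beta\le3$. We write $w^-$, $w^+$ and $w^{++}$ for $(j,k-4)$, $(j,k+4)$ and $(j,k+8)$, when these exist. A window $w$ of level less than $d$ has a set of *solutions*
$$S_w=\{\sigma\in\{0,1\}^m:\ \sigma\text{ satisfies }\Phi\text{ and begins with the name of }w\}.$$

**Slots.** We split a time, from its most significant bit, into four fields $(p,j,g,\alpha)$ of lengths $2d+4$, $\lceil\log(d+1)\rceil$, $2$ and $\log(2m)$. This defines $D$. The last field is an *address*, identified with a pair $(i,e)\in\{1,\dots,m\}\times\{0,1\}$ in lexicographic order.

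The *slot* of the window $(j,k)$ is the interval of times whose first two fields are $(k+1)4^j-1$ and $j$. In this slot, $p$ consists of the digits of $k$ followed by $2j$ ones. The times of the slot with $g=1$ are its *write steps*, one for each address. Slots are pairwise disjoint, and:

$$\text{if $c$ is a child of $w$, the slot of $w$ follows that of $c$ and precedes that of $c^+$.}\tag{1}$$

**Registers.** For each level $j$ and each $0\le\beta\le3$, there is a *register* $Y_{j,\beta}$ of $m$ variables. The register of the window $(j,k)$ is $Y_{j,k\bmod4}$. So $w^+$ is the next window after $w$ that uses the same register.

**Tests and pointers.** Each level $j\ge1$ has the following *tests*, for each $\beta$. For every clause of $\Phi$, one test checks that $Y_{j-1,\beta}$ satisfies the clause. Another $h$ tests compare the first $h$ bits of $Y_{j-1,\beta}$ with the name of $(j-1,4k+\beta)$, where $k$ is read from $p$. Each bit of this name is a constant or a bit of $p$, so every test reads at most three variables. Every test has its own *pointer*, a group of $\log(2m)$ variables holding an address. Level 0 has no pointers.

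**Rules.** There is one more variable, $z$. Let $w^*=(d,4)$, and let $\tau^*$ be the last time in its slot. Variables outside the clock can flip only when the clock is in a state $[\tau]$, and only as follows.

- **(R1)** Let $\tau=(p,j,g,\alpha)$ lie in a slot of level $j$, and consider a pointer of that level. If $g\ne1$, each bit of the pointer may be set to the last bit of $\tau$. If $g=1$ and the pointer's test holds, each bit may be set to the corresponding bit of $\alpha$.
- **(R2)** At the write step of $w$ with address $(i,e)$, bit $i$ of the register of $w$ may be set to $e$, provided that all pointers of the level of $w$ hold $(i,e)$.
- **(R3)** At time $\tau^*$, the variable $z$ may be set to 1, provided that $Y_{d,0}=\kappa$.

We denote this network by $N_{\Phi,\kappa}$. The key occurs only in the body of (R3). Note that in two consecutive times of a slot with $g\ne1$, a pointer of that level can go from any value to any other.

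**Lemma 4.** The tower is an acyclic CP-net. Its size and its number $n$ of variables are polynomial in $d+m+|\Phi|$. Its height is at most $n4^D$.

*Proof.* A topological order starts with the clock, continues with the pointers and then the registers of each level in increasing order of level, and ends with $z$.

Being in a slot of level $j$ is a conjunction of clock literals. So is being in a slot whose register is $Y_{j,\beta}$. Hence a register bit has two rules. A pointer bit has at most $4\cdot2m\cdot8$ rules, indexed by $g$, $\alpha$ and the variables of its test. This gives the size bound.

An improving sequence visits at most $4^D$ clock states, none of them twice. While the clock stands still, each other variable can flip in at most one direction. This gives the height bound. □

### 5.2. Semantics of Towers

Fix two arbitrary outcomes $u$ and $v$. Let $I$ be the set of times $\tau$ such that the clock can go from its state in $u$ to $[\tau]$, and from $[\tau]$ to its state in $v$. A search of the $4^D$ clock states computes $I$. If $I$ is empty, then $u\leadsto v$ exactly when the clock can make the transition and all other variables agree.

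Assume from now on that $I\neq\varnothing$. By Lemma 3 and the consistency of the clock, $I$ is an interval, its times can only be visited in increasing order, and one clock sequence visits them all. Therefore $u\leadsto v$ if and only if there is a *run*: a sequence of flips under (R1)–(R3), made at nondecreasing times in $I$, which takes the variables outside the clock from their values in $u$ to their values in $v$.

We call a window $w$:

- *active* if its slot meets $I$ (windows that do not exist count as inactive);
- *cut* if it is active and its slot is not contained in $I$;
- *loose* if both $w$ and $w^+$ are active.

The slot of a cut window contains an endpoint of $I$. So at most two windows are cut, and by (1) no child of a cut window is loose.

In a run, the *content* $\sigma_w$ of $w$ is the value of its register after all flips made up to the end of its slot. If $w$ is not loose, its content is *displayed* by the pair $(u,v)$: it is the value of the register in $u$ if the slot precedes $I$, and its value in $v$ otherwise. We call $w$ *unlocked* if $\sigma_c\in S_c$ for every child $c$. By (1), all tests of its level then hold throughout its slot. If $w$ is not unlocked, some test fails throughout its slot.

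We first eliminate the pointers. A *trajectory* of a pointer is a sequence of its flips under (R1), made during $I$, from its value in $u$ to its value in $v$. In this definition, tests are evaluated on the displayed contents in cut windows, and are deemed false in all other windows. For an active window $w$, let $E_w$ be the set of addresses $\alpha$ such that:

- the write step of $w$ with address $\alpha$ lies in $I$; and
- every pointer of the level of $w$ has a trajectory holding $\alpha$ at the end of that step.

A pointer has only $2m$ values. So the existence of trajectories and the sets $E_w$ can be computed by graph search, in time polynomial in $2^D+|\Phi|$.

If all pointers have trajectories and $w$ is active and not cut, then $E_w$ contains every address. Indeed, a pointer can move to $\alpha$ while $g=0$, wait while $g=1$, and move to any required exit value while $g=2$.

For $\sigma,\sigma'\in\{0,1\}^m$, let $\Delta(\sigma,\sigma')=\{(i,\sigma'_i):\sigma_i\ne\sigma'_i\}$. Given a set $U$ of windows, an active window $w$ *permits* the change from $\sigma$ to $\sigma'$ *under* $U$ if
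$$\Delta(\sigma,\sigma')\subseteq E_w,\qquad\text{and}\qquad w\in U\ \text{ or }\ |\Delta(\sigma,\sigma')|\le1.$$

**Lemma 5.** Choose contents for the loose windows, give the other windows their displayed contents, and let $U$ be the set of active unlocked windows. A run with these contents exists if and only if the following conditions hold.

1. Every pointer has a trajectory, and every register with no active window has the same value in $u$ and $v$.
2. Every active window $w$ permits under $U$ the change from the previous value of its register to $\sigma_w$. The previous value is $\sigma_{w^-}$ if $w^-$ is active, and the value in $u$ otherwise.
3. Either $z$ has the same value in $u$ and $v$, or it goes from 0 to 1, with $\tau^*\in I$ and $\sigma_{w^*}=\kappa$.

*Proof.* Consider a run and a pointer. In each active uncut slot of its level, replace the motion of the pointer by waiting and then moving to its exit value while $g=2$. This gives a trajectory that agrees with the run in the cut windows. Hence every address used by (R2) in a cut window $w$ lies in $E_w$. For uncut windows this is automatic.

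If $w$ is not unlocked, the pointer of a failing test is constant during all write steps of $w$. So at most one address is used in $w$. Since every address in the set $\Delta$ of a window must be used in that window, Condition 2 follows. The remaining assertions are immediate.

Conversely, assume the three conditions. Schedule the changes of Condition 2 at their write steps, and the flip of $z$, if any, at $\tau^*$. The registers then have the chosen contents, so all trajectories consist of legal flips. It remains to make each pointer hold the right address at every scheduled step of its level.

If there is no such step, use any trajectory. Otherwise, up to the first scheduled step, follow a trajectory supplied by the definition of $E_w$. Do the same from the last scheduled step onward. If two successive scheduled steps lie in the same window, that window is unlocked, and the pointer can copy the new address. If they lie in different windows, the pointer moves to the new address while $g=2$ in the earlier window, and then waits. □

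We next eliminate the choice of contents. Define sets $A_w\subseteq\{0,1\}^m$ and a set $U^*$ of active windows, by induction on the level.

- An active window belongs to $U^*$ if $A_c\cap S_c\ne\varnothing$ for each of its children $c$.
- If $w$ is not loose, $A_w$ consists of its displayed content.
- If $w$ is loose, $A_w$ consists of the strings $\sigma$ satisfying both of the following:
  - (a) if $w^-$ is inactive, then $w$ permits under $U^*$ the change from the value of its register in $u$ to $\sigma$;
  - (b) if $w^{++}$ is inactive, then $w^+$ permits under $U^*$ the change from $\sigma$ to the value of its register in $v$.

**Lemma 6.** Suppose that all sets $S_w$ are nonempty. Then $u\leadsto v$ if and only if the following conditions hold.

1. Condition 1 of Lemma 5 holds.
2. All sets $A_w$ are nonempty. Moreover, if a register has exactly one active window, that window permits under $U^*$ the change from its value in $u$ to its value in $v$.
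3. Either $z$ has the same value in $u$ and $v$, or it goes from 0 to 1, with $\tau^*\in I$ and $\kappa\in A_{w^*}$.

*Proof.* Consider a run. Permission is monotone in $U$, so Lemma 5 and induction on the level show that $U\subseteq U^*$ and that $\sigma_w\in A_w$ for all $w$. The conditions follow.

Conversely, choose each $\sigma_w$ in $A_w$. Take it in $S_w$ whenever possible, and take $\sigma_{w^*}=\kappa$ if possible. Then $U=U^*$. Condition 2 of Lemma 5 holds for the first and last active windows of each register, by (a), (b) and Condition 2 above.

Any other active window $w=(j,k)$ has both $w^-$ and $w^+$ active. It is therefore uncut, and $E_w$ contains every address. Let $c$ be a child of $w$. The windows $c^-,c,c^+,c^{++}$ are children of $(j,k-1),\dots,(j,k+2)$. Their slots lie between those of $w^-$ and $w^+$, so they are all active. Thus $A_c=\{0,1\}^m$, which meets $S_c$. It follows that $w\in U^*$, so $w$ permits every change. Lemma 5 now gives a run. □

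The next definition identifies the puzzles on which a query can give help.

**Definition 2.** The pair $(u,v)$ *exposes* a window $w$ if $w$ is cut and the displayed content of each child $c$ of $w$ lies in $S_c$. The pair *opens* $w$ if it exposes $w$ or $w^+$. If $I$ is empty, nothing is exposed.

**Lemma 7.** There is a procedure DECIDE which, given $d,m,\Phi,u,v$, runs in time polynomial in $2^D+|\Phi|$ and asks only the following questions.

1. Whether $S_w$ meets a given subcube, for windows $w$ of level less than $d$ that are opened by $(u,v)$.
2. At most once, whether $\kappa$ belongs to a set $A$. If $(u,v)$ exposes no window of level $d$, then $A=\{0,1\}^m$ or $|A|\le m+1$.

If all sets $S_w$ are nonempty, DECIDE correctly determines whether $v\succ u$.

*Proof.* The cases where $u=v$, where $I=\varnothing$, or where Condition 1 fails need no questions. Otherwise, compute $U^*$ and the sets $A_w$ level by level. When (a) or (b) applies, it concerns one window, namely $w$ or $w^+$, and the strings satisfying it form:

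- an explicit list of at most $m+1$ strings, if that window is not in $U^*$;
- the whole cube, if that window is in $U^*$ and is uncut;
- a subcube, if that window is in $U^*$ and is cut, that is, if it is exposed.

So $A_w$ is a list of at most $m+1$ strings, or the whole cube, or, only when $w$ is opened, another subcube. To test whether $A_w$ meets $S_w$, check the listed strings in the first case, answer yes in the second, and ask in the third. Finally, apply Lemma 6 with $A=A_{w^*}$. □

**Example 1.** Suppose that all sets $S_w$ are nonempty. Let $u_0$ have clock state $[0]$ and $z=0$. Let $v_0$ have clock state $[2^D-1]$ and $z=1$. In both, let all registers and pointers be zero. Every window is active, every $A_w$ contains the zero string, and $A_{w^*}$ is the whole cube. So $v_0\succ u_0$, whatever the key.

Now modify $u_0$ by putting the clock just after the write step $(i,1)$ of $w^*$, and by loading solutions into the registers of the children of $w^*$. Then $w^*$ is exposed. The outcome $v_0$ dominates the modified outcome exactly when the first $i$ bits of its register $Y_{d,0}$ agree with $\kappa$. A learner who knows these four solutions can thus find the key with $m$ queries. The obstacle in the next section is therefore computational.

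## 6. Lower Bounds for Acyclic CP-nets

A *search problem of size* $\lambda$ is a circuit $R(y,x)$ with at most $\lambda$ gates, counting inputs. The *witnesses* of an *instance* $y\in\{0,1\}^\nu$ form the set $W(y)=\{x:R(y,x)=1\}$. The instance is *solvable* if $W(y)\ne\varnothing$. The problem is *sparse* if the average of $|W(y)|$ over all $y$ is at most 1. A circuit $C$ *fails* on $y$ if $y$ is solvable and $C(y)\notin W(y)$.

We show that a fast learner yields small circuits that rarely fail on sparse problems. We then apply this to one-way functions.

### 6.1. Puzzles from Search Problems

Fix a learner, a sparse problem $R$ of size $\lambda\ge2$ with $\nu\geq1$, and an integer time bound $1\le T\le2^\lambda$. Let $\rho$ be the fraction of solvable instances, put $\varepsilon=1/\lambda$, and assume that $\rho>\varepsilon$. Set
$$d=\lceil\log T\rceil+2,\qquad M=4^{d+3},\qquad r=\lceil2\lambda^2\ln(20M)\rceil,\qquad\theta=\lceil(\rho-\varepsilon/2)r\rceil.$$
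There are fewer than $M$ windows. By Hoeffding's inequality, the average of $r$ independent indicators deviates from its mean by at least $\varepsilon/2$ in a given direction with probability at most
$$\exp(-\varepsilon^2r/2)\le\frac1{20M}.\tag{2}$$

Every window will have $r$ instances. These are too many to list in the network, so we generate them by a Nisan–Wigderson design [13]. Take a prime $\pi$ with $\nu\le\pi\le2\nu$. A *seed* $\omega$ is an array of bits $\omega[i,\xi,\zeta]$, with $1\le i\le r$ and $\xi,\zeta\in\mathbb F_\pi$. For an $h$-bit name $c$, let $q_c$ be the polynomial over $\mathbb F_\pi$ whose coefficients are the bits of $c$. Identifying windows with their names, define
$$y_{c,i}=\big(\omega[i,\xi,q_c(\xi)]\big)_{0\le\xi<\nu}.$$
For a uniform seed and a fixed $c$, the instances $y_{c,1},\dots,y_{c,r}$ are uniform and independent. Instances of different windows share fewer than $h$ seed positions, since distinct polynomials of degree less than $h$ agree at fewer than $h$ points.

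**Lemma 8.** From $\omega$ one can construct, in time polynomial in $\lambda$, a formula $\Phi_\omega$ on $m\ge2\lambda+16$ variables that is suitable for a tower of depth $d$. For each window $c$ of level less than $d$, it has the following properties.

1. $S_c$ is nonempty if at least $\theta$ of the instances $y_{c,i}$ are solvable.
2. Each member of $S_c$ contains, at fixed positions, witnesses of $y_{c,i}$ for $\theta$ distinct indices $i$.
3. Given $\omega$ and the lists $W(y_{c,1}),\dots,W(y_{c,r})$, one can decide whether $S_c$ meets a subcube in time polynomial in $\lambda$ and the total length of the lists.

*Proof.* Note that $d$, $h$, $r$ and the seed length are polynomial in $\lambda$. Build a circuit, with $\omega$ wired in, which accepts $(c,i',i,x)$ when $0\le i'<i\le r$ and $x\in W(y_{c,i})$. A *record* is the list of values of all its inputs and gates on an accepted input, beginning with $c$.

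Let $\Phi_\omega$ state that a string consists of $\theta$ records followed by zeros, that all records have the same $c$, and that the field $i'$ of each record after the first equals the field $i$ of the preceding one. These conditions are expressed by clauses of at most three literals. The zeros pad the length to a suitable power of two. Properties 1 and 2 are immediate.

At most $r\sum_i|W(y_{c,i})|$ records begin with $c$, and they can be computed from the lists. For each of the $\theta$ positions, keep the records compatible with the subcube. After checking the padding, Property 3 reduces to finding a path through these $\theta$ layers. □

### 6.2. Simulating the Teacher

The following *simulation* depends on the seed and on the coins of the learner, but not on any key. It gives the learner the tower of $\Phi_\omega$ without the body of (R3), and runs the learner for at most $T$ steps.

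- A membership query is answered by DECIDE. Questions about the sets $S_w$ are answered truthfully. The question whether $\kappa\in A$ is answered yes exactly when $A=\{0,1\}^m$.
- If the hypothesis of an equivalence query has no rule on $z$, the answer is the positive example $v_0\succ u_0$ of Example 1.
- If it has a rule on $z$, the answer is the lexicographically first flip licensed by the first such rule, presented as a negative example.

A membership query *forges* a window $c$ if it exposes the window of which $c$ is a child, and no earlier query has opened $c$. Such a query displays a member of $S_c$.

**Lemma 9.** Suppose that the learner identifies every $N_{\Phi_\omega,\kappa}$ within $T$ steps. Then, for a uniform seed, a forgery occurs in the simulation with probability greater than $1/2$.

*Proof.* By Lemma 8 and (2), some $S_c$ is empty with probability at most $1/20$. Fix a seed and coins for which all sets $S_c$ are nonempty and no forgery occurs.

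Let $X_j$ be the number of windows of level $j$ that are exposed during the simulation. A query exposes at most two windows, so $X_0\le2T$. For $j\ge1$, the exposed windows of level $j$ have $4X_j$ distinct children. All of these have been opened, since there is no forgery. But at most $2X_{j-1}$ windows of level $j-1$ are ever opened. Hence $X_j\le X_{j-1}/2$, and
$$X_d\le 2T/2^d<1.$$

So no window of level $d$ is exposed. By Lemma 7, every set $A$ used in the simulation is the whole cube or has at most $m+1$ elements. Each membership query is therefore answered correctly for all but at most $m+1$ keys.

A hypothesis with no rule on $z$ cannot entail $v_0\succ u_0$, so that counterexample is valid for every key. By Lemma 1, a flip of $z$ is a valid negative counterexample unless its register $Y_{d,0}$ holds the key. The same reasoning shows that the final output, if there is one, is correct for at most one key.

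Now choose $\kappa$ uniformly. Consider a truthful teacher that returns the counterexample of the simulation whenever it is valid. Except with probability
$$(T+1)(m+1)2^{-m}\le1/20,$$
the first $T$ steps of the real interaction coincide with the simulation, and the learner does not succeed. Averaging over seeds and coins gives $2/3\le\Pr[\text{forgery}]+1/20+1/20$. □

**Lemma 10.** If a forgery occurs with probability greater than $1/2$, then some circuit of size polynomial in $T\lambda$ fails on at most an $\varepsilon$ fraction of the instances of $R$. The polynomial depends only on the learner.

*Proof.* Put $\Lambda=20Mr$. The quantities $\Lambda$, $2^h$ and $2^D$ are polynomial in $T\lambda$. Below, $c$ and $c'$ range over windows of level less than $d$.

For each $c$ and $i$, we define a random circuit $B_{c,i}$ with input $y$. Choose the coins of the learner and all seed bits outside the positions of $y_{c,i}$ uniformly, and wire them in. The input fills the remaining positions, so that $y_{c,i}=y$.

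An instance $y_{c',i'}$ with $c'\ne c$ depends on fewer than $h$ bits of $y$. For each value of these bits, wire in the list $W(y_{c',i'})$ if it has at most $\Lambda$ elements, and mark it as missing otherwise. This takes at most $Mr2^h$ lists.

The circuit runs the simulation, using Lemma 8 to answer the questions of DECIDE. Before answering a membership query, it inspects the witness fields of all registers in both outcomes. If it finds a witness of $y$, it outputs that witness. Otherwise it gives up if the query opens $c$ or if a missing list is needed. By Lemma 7, it never needs the lists of $c$ itself. Its size is polynomial in $T\lambda$.

Call an instance $y$ *easy* if, for some $c$ and $i$,
$$\Pr[B_{c,i}(y)\in W(y)]\ge1/\Lambda.$$
The easy instances form a fixed set, independent of the seed. Draw $(\nu+1)\Lambda$ independent copies of every $B_{c,i}$. A given easy instance is missed by all of them with probability at most $\exp(-\nu-1)<2^{-\nu}$. So some choice of the copies solves all easy instances. Checking their outputs with $R$ combines them into one circuit $C$ of polynomial size.

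Suppose that $C$ fails on more than an $\varepsilon$ fraction of instances. Easy instances are solvable, so their fraction is then less than $\rho-\varepsilon$. Choose a uniform seed and coins, and let them determine all circuits $B_{c,i}$. Each of the following events has probability at most $1/20$.

1. Some $y_{c,i}$ has more than $\Lambda$ witnesses. This bound follows from sparsity and Markov's inequality.
2. Some window has at least $\theta$ easy instances. This bound follows from (2).
3. For some $c$ and $i$, the instance $y_{c,i}$ is not easy and $B_{c,i}$ finds a witness of it. This bound holds because $y_{c,i}$ is independent of the choices defining $B_{c,i}$, so each pair $(c,i)$ contributes at most $1/\Lambda$.

Suppose that $c$ is forged and that neither of the first two events occurs. The forging query displays witnesses for $\theta$ indices, so one of them belongs to an instance $y_{c,i}$ that is not easy. No list is missing, and no earlier query opened $c$. Hence $B_{c,i}(y_{c,i})$ follows the simulation and finds a witness, at the latest at the forging query. This is the third event.

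A forgery thus has probability at most $3/20$, a contradiction. □

**Theorem 2.** There is an absolute constant $K\ge1$ with the following property. Let $\lambda\ge2$ and $T\geq1$ be integers. Suppose that a learner identifies within $T$ steps every acyclic CP-net with at most $\lambda^K$ variables, size at most $\lambda^K$ and height at most $(T\lambda)^K$. Then every sparse search problem of size $\lambda$ has a circuit of size polynomial in $T\lambda$ that fails on at most a $1/\lambda$ fraction of instances. The polynomial depends only on the learner.

*Proof.* If $T>2^\lambda$, use exhaustive search. If $\rho\le1/\lambda$ or $\nu=0$, a constant circuit will do. Otherwise, Lemmas 4 and 8 show that the towers $N_{\Phi_\omega,\kappa}$ satisfy the three bounds for a suitable absolute constant $K$. Apply Lemmas 9 and 10. □

### 6.3. From Search Problems to One-Way Functions

A polynomial-time function $f$ is *one-way* if every family of polynomial-size circuits finds a preimage of $f(x)$, for uniform $x\in\{0,1\}^\mu$, with probability negligible in $\mu$. By padding, we may assume that the length of $f(x)$ depends only on $\mu$. The passage to sparse problems uses the hashing technique of Impagliazzo and Levin [9].

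**Theorem 3.** There is an absolute constant $\gamma>0$ such that, if one-way functions exist, no randomized learner identifies all acyclic CP-nets from arbitrary comparisons in time $\mathrm{poly}(n,s)\cdot(L+1)^\gamma$, where $L$ is the height of the target. In particular, acyclic CP-nets are then not learnable in polynomial time with equivalence and membership queries. This remains true if the learner is given the target except for the body of one rule.

*Proof.* Let $\gamma=1/(2K)$, and suppose that such a learner exists. On the networks of Theorem 2, its time is at most $\mathrm{poly}(\lambda)\sqrt{T\lambda}$. This is at most $T$ when $T$ is a sufficiently large fixed power of $\lambda$. Hence every sparse problem of size $\lambda$ has a circuit of size polynomial in $\lambda$ that fails on at most a $1/\lambda$ fraction of instances. The simulation supplies everything but the body of (R3), so this also covers the last assertion of the theorem.

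Let $f$ be computable in polynomial time, and fix $\mu$. For $0\le k\le\mu$, define a search problem $R_k$. An instance is a pair $(H_1,H_2)$ of affine maps over $\mathbb F_2$, with $\mu-k+3$ and $k$ output bits respectively. A witness is a string $x\in\{0,1\}^\mu$ such that
$$H_1(f(x))=0\qquad\text{and}\qquad H_2(x)=0.$$
The average number of witnesses is $1/8$, so $R_k$ is sparse. Choose $\lambda\ge64(\mu+1)$, polynomial in $\mu$ and bounding the sizes of all $R_k$. Let $C_k$ be the resulting circuits.

To invert $\eta=f(x)$, do the following for every $k$. Sample a uniform instance of $R_k$ conditioned on $H_1(\eta)=0$, run $C_k$, and check whether its output is a preimage of $\eta$.

We analyze the trial in which $2^{k-1}<|f^{-1}(\eta)|\le2^k$. Let $G_\eta$ be the set of solvable instances of $R_k$ all of whose witnesses are preimages of $\eta$. Put $\phi=|f^{-1}(\eta)|/2^k$. By pairwise independence and inclusion–exclusion, some preimage is a witness with probability at least $\phi-\phi^2/2\ge3/8$. Some other string is a witness with probability at most $1/8$. So the sampled instance lies in $G_\eta$ with probability at least $1/4$.

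For a fixed $k$, the sets $G_\eta$ are disjoint, and
$$\Pr_x[f(x)=\eta]\le2^{k-\mu}=8\Pr_{H_1}[H_1(\eta)=0].$$
Let $F_k$ be the set of instances on which $C_k$ fails. The probability that the analyzed trial has index $k$ and that its instance lies in $G_\eta\cap F_k$ is therefore at most
$$8\sum_\eta\Pr[G_\eta\cap F_k]\le8/\lambda.$$
Here the sum is over the images $\eta$ with index $k$, and the probabilities refer to a uniform instance.

The inverter thus succeeds with probability at least $1/4-8(\mu+1)/\lambda\ge1/8$. Fixing its coins gives a polynomial-size circuit for every $\mu$. So $f$ is not one-way. □

## 7. Learning Cyclic CP-nets with Swaps

Koriche and Zanuttini [11, Section 7.2] ask about the learnability of cyclic CP-nets, already in the case of swaps. In a cyclic network, a swap may be positive only by virtue of a long improving sequence. This gives a lower bound that needs no assumption.

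**Theorem 4.** For every $m\geq1$, there are $2^m$ consistent CP-nets of size $O(m)$ on $4m+2$ variables with the following property. Suppose that a learner over swaps makes at most $q$ queries, and that its hypotheses and output have fewer than $2^m$ rules. Then, against a suitable teacher, it identifies a uniformly chosen member of the family with probability at most $(q+1)/2^m$.

*Proof.* The variables are four $m$-bit vectors $e,e',g,x$ and two bits $c_1,c_2$. We call the values $00,01,11,10$ of $c_1c_2$ *phases* $0,1,2,3$. For $\kappa\in\{0,1\}^m$, the network allows the following flips.

- In phase 0, each $x_i$ may be raised, and each $g_i$ may be raised if $e_i=e'_i$.
- Phase 0 may become phase 1 if $g=\mathbf1$ and $x=\kappa$. We call these flips *doors*.
- Phase 1 may always become phase 2.
- In phase 2, each $x_i$ and each $g_i$ may be lowered.
- Phase 2 may become phase 3 if $g=x=\mathbf0$.

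This takes $O(m)$ rules and edges. Phases only increase, and motion within a phase is monotone, so the network is consistent.

A positive swap within a phase is a flip, by monotonicity. A positive swap from phase $j$ to phase $j+1$ is also a flip: for $j=1$ this is clear, and for $j=0,2$ it holds because nothing moves within phases 1 and 3. The remaining positive swaps lead from phase 0 to phase 3. They are exactly those with $g=x=\mathbf0$ and $e=e'$, and we call them *shortcuts*. There are $2^m$ of them. The set $P$ of positive swaps other than doors does not depend on $\kappa$.

Answer a membership query positively exactly when the swap lies in $P$. If a hypothesis licenses a flip outside $P$, return the first such flip as a negative counterexample. Each of these answers is valid for all but at most one key.

Now suppose that all flips of a hypothesis lie in $P$. Its improving sequences never change $e$ or $e'$, and can leave phase 0 only by a shortcut. So it entails a shortcut only if that shortcut is one of its flips. Consider a rule that raises $c_1$. The outcomes of phase 0 at which it applies form a subcube, possibly empty, of the set defined by $g=x=\mathbf0$ and $e=e'$. No two points of this set are adjacent, so the rule licenses at most one shortcut. Some shortcut is therefore missed, and it is a valid positive counterexample for every key.

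Let the teacher give these answers whenever they are valid. For fixed coins, the interaction defined above is independent of $\kappa$. For all but $q+1$ keys, it is truthful and ends with a wrong output. □

## 8. Discussion

The polynomial-time algorithm of [11] for acyclic CP-nets assumes an acyclic target and swap examples. Theorems 3 and 4 show that each assumption is needed, even when the other is kept. By Theorems 1 and 3, the computational price of arbitrary counterexamples is, in the worst case, a power of the height of the target. Notably, one comparison that is not a swap is enough to cause this. The teacher of Section 6.2 only ever returns the fixed pair $v_0\succ u_0$ or a swap.

### 8.1. Related Work

The closest results are those of Koriche and Zanuttini [11]. Their non-learnability theorems concern equivalence queries alone. Alanazi, Mouhoub and Zilles [1] study VC and teaching dimensions over swaps, and learn networks of bounded in-degree from membership queries. Guerin, Allen and Goldsmith [7] give a heuristic that uses arbitrary comparisons and assumes a bound on the in-degree. Dimopoulos, Michael and Athienitou [5] prove that fitting an acyclic network to given comparisons is NP-hard, in a setting without membership queries. Dominance testing is NP-hard for acyclic networks [4] and PSPACE-complete for general ones [6]. These results do not rule out an efficient learner whose teacher decides dominance.

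Several ingredients of our proofs come from elsewhere. Angluin and Kharitonov [3] introduced the use of unforgeable signatures to make membership queries useless. In a tower the queries do solve puzzles, and the counting argument of Lemma 9 is what forces a forgery. Jonsson, Jonsson and Lööw [10] showed that acyclic causal graphs can drive exponentially long computations in planning, which suggested the use of a clock. The reconstruction in Lemma 10 follows Nisan and Wigderson [13], and the idea of wiring in *witnesses* for the overlapping instances is due to Krajíček [12]. The hashing in Theorem 3 is due to Impagliazzo and Levin [9]. Theorem 4 is an adversary argument in the spirit of the certificates of Hellerstein et al. [8].

### 8.2. Extensions and Open Problems

*Assumptions.* Our reduction is non-uniform, because the circuits contain lists of witnesses. Theorem 2 shows that mild average-case hardness of any sparse search problem is enough for the lower bound. We do not know whether a worst-case assumption such as $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ suffices.

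*Tables.* Towers use incomplete tables with many parents, as the model of [11] allows. Unbounded in-degree is necessary, in view of [1]. The case of complete tables given in a compact form, such as decision trees, remains open.

*Approximation.* Our lower bounds concern exact identification. They do not decide whether acyclic CP-nets are properly PAC-learnable from arbitrary comparisons when membership queries are available.

## References

[1] E. Alanazi, M. Mouhoub, and S. Zilles. The complexity of exact learning of acyclic conditional preference networks from swap examples. *Artificial Intelligence*, 278, 2020. Preprint arXiv:1801.03968.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

[3] D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50(2):336–355, 1995.

[4] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *Journal of Artificial Intelligence Research*, 21:135–191, 2004.

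[5] Y. Dimopoulos, L. Michael, and F. Athienitou. Ceteris paribus preference elicitation with predictive guarantees. In *Proc. IJCAI*, pages 1890–1895, 2009.

[6] J. Goldsmith, J. Lang, M. Truszczyński, and N. Wilson. The computational complexity of dominance and consistency in CP-nets. *Journal of Artificial Intelligence Research*, 33:403–432, 2008.

[7] J. T. Guerin, T. E. Allen, and J. Goldsmith. Learning CP-net preferences online from user queries. In *Proc. Algorithmic Decision Theory*, 2013.

[8] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5):840–862, 1996.

[9] R. Impagliazzo and L. Levin. No better ways to generate hard NP instances than picking uniformly at random. In *Proc. FOCS*, pages 812–821, 1990.

[10] A. Jonsson, P. Jonsson, and T. Lööw. Limitations of acyclic causal graphs for planning. *Artificial Intelligence*, 210:36–55, 2014.

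[11] F. Koriche and B. Zanuttini. Learning conditional preference networks. *Artificial Intelligence*, 174(11):685–703, 2010.

[12] J. Krajíček. On the proof complexity of the Nisan–Wigderson generator based on a hard NP ∩ coNP function. *Journal of Mathematical Logic*, 11(1):11–27, 2011.

[13] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2):149–167, 1994.
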